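# Neighboring feasible trajectories for state constraints with empty interior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of the distance from a trajectory of a differential inclusion to the feasible trajectories usually rest on an inward pointing condition, which forces the constraint set $K$ to be the closure of its interior. We prove such estimates for compact quasiconvex sets that may be singular and have empty interior. Let $\varepsilon$ be the constraint violation. Suppose that the velocity sets are convex, Lipschitz in time and state, and contain a ball about the origin, and that $K$ is a finite union of $m$-dimensional difference-of-convex pieces, for instance a semialgebraic set of dimension $m$. Then the error is $O(\varepsilon^{1/(m+2)})$ in the uniform norm and $O(\varepsilon^{1/(m+1)})$ at the final time. Both exponents are optimal for constants depending only on the bounds on the data. The uniform estimate persists without controllability, under an extension of Soner's condition. If the velocity sets are in addition smooth and strongly convex, and $K$ is definable in an o-minimal structure, the exponents become $1/2$ and $1$ in every dimension, and are again optimal. In this last case we deduce a normal maximum principle with sensitivity relations.

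**Mathematics Subject Classification.** 49K15, 34A60, 49J52, 14P10.

**Keywords.** Differential inclusion, State constraint, Distance estimate, Inward pointing condition, Value function, Sensitivity.

## 1. Introduction

Consider the differential inclusion

$$x'(t)\in F(t,x(t))\quad\text{a.e.}\tag{1.1}$$

under the state constraint

$$x(t)\in K\quad\text{for all }t.\tag{1.2}$$

Solutions of (1.1) are called trajectories, and those satisfying (1.2) are called feasible. The *violation* of a trajectory $\hat x$ is $\varepsilon=\max_t \operatorname{dist}(\hat x(t),K)$. A neighboring feasible trajectory (NFT) estimate bounds, in terms of $\varepsilon$, the distance from $\hat x$ to the feasible trajectories with the same initial point. Such estimates give stability of the value function, exact penalization and normality of the maximum principle.

The theory goes back to Soner [19]. Linear estimates in the uniform norm hold when $F(t,x)$ meets the interior of the Clarke tangent cone $C_K(x)$ and $F$ is Lipschitz [10], absolutely continuous [3] or of bounded variation [4] in time. They can fail for rougher time dependence [2, 3]. Frankowska and Mazzola [9] introduced a stronger inward pointing condition that yields linear $W^{1,1}$ estimates for measurable time dependence, and derived from it a normal maximum principle with both sensitivity relations. A condition involving Lie brackets is studied in [6].

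As is pointed out in [9], these methods leave out constraints with empty interior. This excludes networks, singular surfaces, complementarity constraints and most solution sets of equations. On stratified sets the value function has been characterized by Hamilton–Jacobi methods [1, 11], but we know of no published NFT estimate for singular sets with empty interior.

One hypothesis suggests itself. In terms of the Clarke normal cone, Soner's condition reads

$$\min_{v\in F(t,x)}\langle n,v\rangle<0\qquad\text{for all }t\in[0,1],\ x\in K,\ n\in N_K(x)\setminus\{0\},\tag{1.3}$$

and this still makes sense when $N_K(x)$ contains lines. We show that, for Lipschitz convex-valued $F$ and compact connected locally polyhedral $K$, condition (1.3) gives an estimate of order $\varepsilon^{1/2}$, and in general nothing better.

Our main results concern much more singular sets. Let $K$ be compact and quasiconvex, and let $F$ be Lipschitz with convex images containing a ball about $0$. We obtain the following errors.

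| Further assumptions | Uniform norm | Final time |
|---|---|---|
| $K$ is a finite union of $m$-dimensional DC pieces | $\varepsilon^{1/(m+2)}$ | $\varepsilon^{1/(m+1)}$ |
| $K$ is definable, $F$ is smooth and strongly convex in the velocity | $\varepsilon^{1/2}$ | $\varepsilon$ |

Here DC means difference of convex, and "definable" includes semialgebraic and compact subanalytic. The first row applies to all compact quasiconvex definable sets of dimension $m$. Its first entry also holds for systems that are not controllable, under the condition (IP) of Sect. 3.

All four exponents are optimal, in the sense made precise in Theorem 3.3. So two phenomena appear that have no counterpart under the classical condition. The uniform and the final time estimates have different orders, and for nonsmooth velocity sets the order depends on the dimension. In the second row, quasiconvexity is also necessary, when the linear estimate is expressed as a bound on the delay in reaching a point.

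Our results do not contain those of [9], where $F$ may be nonconvex and measurable in time. Nor do we claim that the exponents of the first row are optimal for a fixed semialgebraic set.

We use several known ideas. Absorbing an error by a delay is taken from [3]. Chains of pieces come from [13], and the embedding of Lemma 4.5 is that of Birbrair and Mostowski [5]. The linear estimate relies on a bound for the variation of the velocity of time optimal trajectories. Bounds of this kind for shortest paths on convex surfaces are discussed in [15].

Section 2 collects the assumptions and some facts on DC functions. The NFT theorems are stated in Sect. 3, where we also prove the Hölder estimates and their optimality. The linear estimate is proved in Sect. 4 and applied to the Mayer problem in Sect. 5.

## 2. Preliminaries

We write $B$ for the closed unit ball, $d_K$ for the distance to $K$, and $TV$ for total variation. The letters $C,c$ stand for positive constants that do not depend on $\varepsilon$ or on the trajectories. Fix $\Lambda\ge1$. We always assume

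**(A)** $F:\mathbb R\times\mathbb R^n\rightsquigarrow\mathbb R^n$ is $\Lambda$-Lipschitz and has nonempty convex compact images contained in $\Lambda B$.

The controllability assumption is

**(C)** $\Lambda^{-1}B\subset F(t,x)$ for all $(t,x)$.

Under (C), the gauge $\gamma(t,x,\cdot)$ of $F(t,x)$ is $C|v|$-Lipschitz in $(t,x)$. The *clock* of a Lipschitz path $y$, started at time $t_0$, is the solution of $\tau'=\gamma(\tau,y,y')$ with initial value $t_0$. The formula $x(\tau(s))=y(s)$ then defines a trajectory. With $L=\gamma^2$, the regularity assumption is

**(R)** $L$ is differentiable in $v$, and
$$\langle L_v(t,x,v)-L_v(t,x,w),v-w\rangle\ge\Lambda^{-1}|v-w|^2,$$
$$|L_v(t,x,v)-L_v(s,y,w)|\le\Lambda\big(|v-w|+|v|(|t-s|+|x-y|)\big).$$

Uniformly nondegenerate ellipsoids that depend in a Lipschitz way on $(t,x)$ and satisfy (C) are an example.

A set $K$ is *quasiconvex* if, after enlarging $\Lambda$ if necessary, any $a,b\in K$ are joined in $K$ by a path of length at most $\Lambda|a-b|$.

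**Lemma 2.1.** If $[a,b]$ is covered by $N$ closed sets, there are $a=t_0<\dots<t_k=b$ with $k\le N$ such that any two consecutive points lie in one of the sets.

*Proof.* Given $t_j<b$, choose a set that contains a sequence decreasing to $t_j$, and let $t_{j+1}$ be its last point in $[a,b]$. No set is chosen twice. $\square$

A convex function $\Phi$ *controls* a map $G$ on a convex set if $\Phi+\langle e,G\rangle$ is convex there for every unit vector $e$. For $\ell(s)=a+s(b-a)$, the *gap* of $\Phi$ along $\ell$ is the concave function

$$\delta(s)=(1-s)\Phi(a)+s\Phi(b)-\Phi(\ell(s)),\qquad s\in[0,1].$$

If $\Phi$ controls $G$, then $G\circ\ell$ differs from its affine interpolant by at most $\delta$. Moreover, the oscillation of $(G\circ\ell)'$ is at most that of $(\Phi\circ\ell)'$, hence at most $\langle p_b-p_a,b-a\rangle$ for any $p_a\in\partial\Phi(a)$, $p_b\in\partial\Phi(b)$.

The next statement is the mixing lemma of Veselý and Zajíček [20].

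**Lemma 2.2.** Let $\Phi_i$ control the continuous real function $f_i$, $i\le N$. Let $f$ be continuous, with $f(x)\in\{f_1(x),\dots,f_N(x)\}$ for all $x$. Then $f$ is controlled by $\Psi=\sum_i\Phi_i+\sum_{i<j}(|f_i-f_j|+\Phi_i+\Phi_j)$.

*Proof.* Fix $x_0$, put $J=\{j:f_j(x_0)=f(x_0)\}$ and take $i\in J$. Near $x_0$, the function $\Psi\pm f$ lies above the convex function $\Psi\pm f_i-\sum_{j\in J}|f_i-f_j|$, with equality at $x_0$. A continuous function with this property at every point is convex. $\square$

**Definition 2.3.** A compact set $K$ belongs to $\mathcal D_m$, with bounds $N,\Lambda$, if $K+B\subset\Lambda B$ and $K=S_1\cup\dots\cup S_N$ with compact pieces $S_i$ of the following kind. There are a linear map $P_i:\mathbb R^n\to\mathbb R^m$ with $\|P_i\|\le1$ and a $\Lambda$-Lipschitz map $G_i:\mathbb R^m\to S_i$ such that $G_i(P_ix)=x$ on $S_i$, and $G_i$ is controlled on $\Lambda B$ by a $\Lambda$-Lipschitz convex function $\Phi_i:\mathbb R^m\to\mathbb R$.

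"Definable" refers to a fixed o-minimal structure on the real field [8]. A bounded *regular $M$-cell* of $\mathbb R^n$ is defined inductively. It is either the graph of $\xi$, or the band $\{\xi_-<x_n<\xi_+\}$, over a regular $M$-cell of $\mathbb R^{n-1}$, where $\xi,\xi_\pm$ are definable and $M$-Lipschitz. We use the following facts, in which $M$ depends only on $n$.

(a) Every bounded definable set is a finite union of sets, each of which is a regular $M$-cell in some orthonormal coordinates [12, 14].

(b) Every bounded open definable set is, up to a nowhere dense set, a finite union of open sets, each of which is a regular $M$-cell after a permutation of the given coordinates. On such a cell, a continuous definable function with gradient bounded by $1$ almost everywhere is $C(n)$-Lipschitz [16].

These statements hold over every real closed field. By the compactness theorem they therefore hold uniformly in definable families: the number of cells is bounded, and the cells belong to finitely many definable families.

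The closure of a regular cell is a definable Lipschitz retract of $\mathbb R^n$. Indeed, retract the base by induction, then truncate $x_n$ between $\xi_-$ and $\xi_+$, or replace it by $\xi$. This retraction depends only on the band coordinates, whose number is the dimension of the cell.

**Proposition 2.4.** Given a definable family of $1$-Lipschitz functions on $\mathbb R^n$ and $R>0$, there is $C$ such that each member is controlled on $RB$ by a $C$-Lipschitz convex function on $\mathbb R^n$.

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Every nonzero quadratic form is nonzero on all vectors of some orthonormal basis. By compactness there are $c>0$ and finitely many orthonormal bases such that each symmetric matrix $H$ satisfies $\min_j|\langle He_j,e_j\rangle|\ge c\|H\|$ in one of them.

A member $f$ is $C^2$ off a nowhere dense definable set. By (b), $RB$ is covered by the closures of boundedly many open cells $\{(u,y):u\in\Omega,\ \xi_-(u)<y<\xi_+(u)\}$, on each of which either $f$ is affine or $|f_{yy}|\ge c\|D^2f\|>0$.

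In the second case we may suppose $f_{yy}>0$. For $p\in[-1,1]$ set
$$\theta_p(u)=\sup\big(\{\xi_-(u)\}\cup\{y\in(\xi_-(u),\xi_+(u)):f_y(u,y)<p\}\big).$$
This function is continuous. Where it differs from $\xi_\pm$, its gradient $-f_{uy}/f_{yy}$ is bounded by $1/c$. Thus the $\theta_p$ are uniformly Lipschitz, and on the cell
$$f(u,y)=f(u,\xi_-(u))-(y-\xi_-(u))+\int_{-1}^1(y-\theta_p(u))_+\,dp .$$

Extend $\theta_p$, $\xi_-$ and $f(\cdot,\xi_-)$ to $\mathbb R^{n-1}$ by McShane's formula. By induction they have uniformly Lipschitz controls. If $\Phi_p$ controls $\theta_p$, then $(y-\theta_p)_++2\Phi_p$ controls $(y-\theta_p)_+$. The functions admitting a $C$-Lipschitz control form a convex set that is closed under pointwise limits. Since $\theta_p$ is monotone in $p$, Riemann sums show that the integral has such a control. Lemma 2.2 concludes the proof. $\square$

By (a) and Proposition 2.4, every compact definable set of dimension at most $m$ belongs to $\mathcal D_m$.

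## 3. Neighboring feasible trajectories theorems

We use the following extension of Soner's condition, modelled on Robinson's constraint qualification [17].

**(IP)** For every $(t,x)\in[0,1]\times K$ there are a $C^{1,1}$ diffeomorphism $\Theta$ defined near $x$ and a closed convex cone $Q$ such that $\Theta(y)+q\in\Theta(K)$ for all $y\in K$ near $x$ and all small $q\in Q$, and
$$0\in\operatorname{Int}\big(\Theta'(x)F(t,x)-Q\big).$$

Condition (C) implies (IP), with $Q=\{0\}$. So does the classical condition $F(t,x)\cap\operatorname{Int}C_K(x)\neq\emptyset$, by [18].

Call $K$ *locally polyhedral* if, near each of its points, a $C^{1,1}$ diffeomorphism turns it into a finite union of convex polyhedra. In such a chart $K$ is locally a cone, and a closed cone is invariant under translation by its Clarke tangent cone at the vertex. By separation, (1.3) then implies (IP). Compact connected locally polyhedral sets are quasiconvex.

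In Theorem 3.1 and in (3.1) below, $\hat x$ is any trajectory on an interval $[t_0,1]\subset[0,1]$ with $\hat x(t_0)\in K$, and $\varepsilon$ is its violation.

**Theorem 3.1.** Assume (A), and let $K$ be compact and quasiconvex. In each of the following cases there is $C$ such that, for every $\hat x$, some feasible trajectory $x$ with $x(t_0)=\hat x(t_0)$ satisfies the stated bound.

(i) If $K\in\mathcal D_m$ and (IP) holds, then $\|x-\hat x\|_\infty\le C\varepsilon^{1/(m+2)}$.

(ii) If $K\in\mathcal D_m$ and (C) holds, then $|x(1)-\hat x(1)|\le C\varepsilon^{1/(m+1)}$.

(iii) If $K$ is locally polyhedral and (1.3) holds, then $\|x-\hat x\|_\infty\le C\varepsilon^{1/2}$.

Under (C), the constants in (i) and (ii) depend only on $m,n,N,\Lambda$.

**Theorem 3.2.** Assume (A), (C), (R), and let $K$ be compact, connected and definable. The following are equivalent.

(a) $K$ is quasiconvex.

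(b) For every $T>0$ there is $C$ with the following property. If a trajectory with violation $\varepsilon$ leaves $a\in K$ at time $t_0$ and reaches $b\in K$ at time $t_1\le t_0+T$, then a feasible trajectory leaves $a$ at time $t_0$ and reaches $b$ by time $t_1+C\varepsilon$.

When they hold, there is $C$ such that, for every $\hat x$ and all times $t_0<t_1<\dots<t_k\le1$, some feasible trajectory $x$ with $x(t_0)=\hat x(t_0)$ satisfies

$$\max_{j\le k}|x(t_j)-\hat x(t_j)|\le Ck\varepsilon.\tag{3.1}$$

In particular one can achieve $|x(1)-\hat x(1)|\le C\varepsilon$, and one can achieve $\|x-\hat x\|_\infty\le C\varepsilon^{1/2}$.

The exponent $1$ is obviously optimal. The next theorem deals with the others.

**Theorem 3.3.** (i) Let $m\ge1$ and $n=2m+1$. Even for constant $F$ satisfying (C), the exponents in Theorem 3.1(i), (ii) cannot be increased if $C$ is to depend only on $m,n,N,\Lambda$.

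(ii) Let $K$ be a segment in the plane. Even under (C) and at the final time, the exponent in Theorem 3.1(iii) cannot be increased if $C$ is to depend only on $K$ and $\Lambda$.

(iii) For every $\alpha>1/2$ there is a compact quasiconvex semialgebraic surface in $\mathbb R^3$ on which no estimate $\|x-\hat x\|_\infty\le C\varepsilon^\alpha$ holds for $F\equiv B$.

The proof of Theorem 3.1 uses the following lemma. A *generalized arc* is a Lipschitz map $(\tau,y):[0,S]\to[0,1]\times K$ with $\tau$ nondecreasing. Its *defect* is
$$D=\int_0^S\operatorname{dist}\big(y',\tau'F(\tau,y)\big)\,ds .$$
A path run through instantaneously, with $\tau'=0$, contributes its length to $D$.

**Lemma 3.4.** Assume (A), (IP), and let $K$ be compact and quasiconvex. For every generalized arc there is a feasible trajectory $x$ on $[\tau(0),\tau(S)]$ with $x(\tau(0))=y(0)$ and $|x(\tau(s))-y(s)|\le CD$ for all $s$.

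*Proof.* *Step 1.* Suppose that $D$ is small and that the arc stays close to one point of $[0,1]\times K$. A $C^{1,1}$ change of variables preserves (A) locally and changes defects by a bounded factor, so we may take $\Theta=\mathrm{id}$. By (IP), convexity and continuity, there are $\rho,M>0$ such that, near this point,
$$\rho B\subset F(t,x)-Q_M,\qquad Q_M:=Q\cap MB .$$

Let $w$ be the integrand of $D$, and solve $\rho\Delta'=w+\Lambda(1+M)\tau'\Delta$ with $\Delta(0)=0$. Then $\Delta\le CD$. If $|\zeta|\le M\Delta(s)$, the distance from $y'$ to $\tau'F(\tau+\Delta,y+\zeta)$ is at most $\rho\Delta'$. Hence the set
$$\{\xi\in\Delta'Q_M:\ y'+\xi\in(\tau'+\Delta')F(\tau+\Delta,y+\zeta)\}$$
is nonempty. It is convex, compact, measurable in $s$ and upper semicontinuous in $\zeta$. Define it for the other $\zeta$ by projecting onto $M\Delta(s)B$.

The inclusion with this right-hand side has a solution $\zeta$ with $\zeta(0)=0$ [7, Sect. 5]. It satisfies $\zeta\in Q$ and $|\zeta|\le M\Delta$, so $y+\zeta\in K$. The formula $x(\tau+\Delta)=y+\zeta$ defines a feasible trajectory, and $|x(\tau)-y|\le(\Lambda+M)\Delta$.

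Under (C) this argument is global, with $M=0$, and $D$ need not be small.

*Step 2.* For small $D$, divide the time interval into a bounded number of short intervals to which Step 1 applies. This is possible because $K$ is compact and $|y'|\le\Lambda\tau'+w$. On each interval, precede the arc by an instantaneous path in $K$ from the point already reached. By quasiconvexity, this adds to the defect at most $\Lambda$ times the previous error. The final error is therefore at most $CD$.

Step 1, applied to constant arcs on short intervals, also shows that feasible trajectories exist from every initial point. Since $K$ is bounded, this settles the case where $D$ is not small. $\square$

*Proof of Theorem 3.1.* We may assume that $\varepsilon>0$ is small. Let $\varepsilon\le\eta\le1$.

(i) Let $q$ run over an $\eta$-net of $\Lambda B\subset\mathbb R^m$. The closed sets
$$T_{i,q}=\{t:\ d_{S_i}(\hat x(t))\le\varepsilon,\ \partial\Phi_i(P_i\hat x(t))\cap(q+\eta B)\ne\emptyset\}$$
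cover $[t_0,1]$, and there are at most $C\eta^{-m}$ of them. Cut $[t_0,1]$ into windows of length at most $\eta$ and apply Lemma 2.1 in each. This gives at most $C\eta^{-m-1}$ intervals $[s,t]$, each with both ends in some $T_{i,q}$.

On such an interval let $\ell$ be the affine interpolant of $\hat x$, with slope $v$, and put $y=G_i(P_i\ell)$. This path lies in $K$, and its ends are within $C\varepsilon$ of those of $\hat x$. The oscillation of $y'$ is at most $2\eta|v|$. Therefore
$$\int_s^t|y'-v|\le C\big(\varepsilon+\eta(t-s)\big).$$
By convexity, $v\in F(s,\hat x(s))+C\eta B$. So the defect of $y$ on $[s,t]$ obeys the same bound.

Join the initial point and the successive paths by instantaneous paths of length at most $C\varepsilon$. We obtain a generalized arc within $C\eta$ of $\hat x$, with $D\le C(\eta+\varepsilon\eta^{-m-1})$. Take $\eta=\varepsilon^{1/(m+2)}$ and use Lemma 3.4.

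(ii) Now let $q$ run over an $\eta$-net of $2\Lambda B\subset\mathbb R^m$, and put
$$T_{i,q}=\{t:\ d_{S_i}(\hat x(t))\le\varepsilon,\ (u+\partial\Phi_i(u))\cap(q+\eta B)\ne\emptyset\text{ for }u=P_i\hat x(t)\}.$$
Apply Lemma 2.1 once, on $[t_0,1]$, to get at most $C\eta^{-m}$ intervals. By monotonicity of $\partial\Phi_i$ (Minty's argument), both $u$ and the chosen subgradient change by at most $2\eta$ between the ends of an interval $[s,t]$.

Define $y$ as before. If $t-s\le2\Lambda^2\eta$, the previous bound on the defect applies. Otherwise $|y'|\le\Lambda^{-1}$, and the defect on $[s,t]$ vanishes by (C). Hence $D\le C(\eta+\varepsilon\eta^{-m})$. The arc ends within $C\varepsilon$ of $\hat x(1)$. Take $\eta=\varepsilon^{1/(m+1)}$.

(iii) On a window of length $\eta$, the trajectory stays in one chart. Cover the window by the sets of times at which $\hat x$ is within $C\varepsilon$ of a given polyhedron. On each interval given by Lemma 2.1, let $y$ be the segment joining the nearest points of that polyhedron to the two ends. As in (i), $D\le C(\eta+\varepsilon/\eta)$. Take $\eta=\varepsilon^{1/2}$. $\square$

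*Proof of Theorem 3.3.* (i) Let $1/r$ be a large multiple of $4$. For $1\le i\le m$ put
$$f_i(s)=r\operatorname{dist}(s,2r^i\mathbb Z),\qquad s\in[0,r^{i-1}].$$
Then $|f_i'|=r$ a.e., $0\le f_i\le r^{i+1}$ and $TV(f_i')\le2$. In coordinates $(y,z,w)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ consider
$$\Gamma=\{y_i\in[0,r^{i-1}],\ z_i=f_i(y_i)\text{ for all }i,\ w=0\}.$$
Let $F$ be the unit ball of the norm
$$\gamma(y,z,w)=\max_i|y_i|+|w|+\sum_{i<m}|z_i-ry_{i+1}|+|z_m|.$$

Along a Lipschitz path in $\Gamma$ we have $|z_i'|=r|y_i'|$ a.e. The triangle inequality and a telescoping sum give
$$\gamma(x')\ge(1+r)|y_1'|.\tag{3.2}$$

Define $\hat x$ on $[0,1]$ by $y_1=t$, by $z_i=f_i(y_i)$ and $y_{i+1}=z_i/r$ for $i<m$, and by $z_m=w=0$. Then $\gamma(\hat x')=1$, the path goes from $0$ to $e_1$, and its violation is at most $r^{m+1}$. By (3.2), every feasible trajectory from $0$ misses $e_1$ at time $1$ by at least $r/2$. This proves optimality in Theorem 3.1(ii).

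Next let $K^0$ be the union of $\Gamma$ and of the polygon through $e_1,\ e_1+e_n,\ e_n,\ 0$. Continue $\hat x$ along the polygon at unit speed, and then with period $4$. Define $\phi:K^0\to\mathbb R/(4+r)\mathbb Z$ as $(1+r)y_1$ on $\Gamma$, and as $1+r$ plus arclength on the polygon. By (3.2), $\phi$ changes at rate at most $1$ along feasible trajectories. It is also Lipschitz, uniformly in $r$.

Replacing $z_m$ by $f_m(y_m)$ on the first quarter of each period turns $\hat x$ into a path in $K^0$ within $r^{m+1}$ of $\hat x$. Along this path, a continuous lift of $\phi$ increases by $1/r+1/4$ in time $1/r$. Hence, for some $c>0$ independent of $r$, no feasible trajectory stays within $c$ of $\hat x$ on $[0,1/r]$.

Now take $K=rK^0$ and the trajectory $r\hat x(t/r)$, $t\in[0,1]$. Its violation is at most $r^{m+2}$, and its distance to the feasible trajectories is at least $cr$. In both examples the assumptions hold with $N\le4$ and $\Lambda$ independent of $r$.

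(ii) Up to a change of scale, $K=[-2,2]\times\{0\}$. For small $h$ take
$$F(t)=\{v:|v_1|+|v_2-h\cos(t/h)v_1|\le1\},\qquad \hat x(t)=(t,h^2\sin(t/h)).$$
The violation is at most $h^2$. Feasible trajectories satisfy $|x_1'|(1+h|\cos(t/h)|)\le1$, so they miss $\hat x(1)$ by at least $ch$.

(iii) For an integer $k\ge2$ let $K=\{(w,z)\in\mathbb R^2\times[0,1]:|w|=z^k\}$. Moving along meridians and parallels shows that $K$ is quasiconvex. For small $z_0$ put $\varrho=z_0^k$ and $\varepsilon=2kz_0^{2k-1}$. Let $\hat x$ start on $K$ at height $z_0$, move by $\varepsilon$ towards the axis, and then circle the axis, always at unit speed. By time $1$ it has turned through the angle $(1-\varepsilon)/(\varrho-\varepsilon)$.

A feasible trajectory within $\varrho/2$ of $\hat x$ turns through the same angle, up to $\pi/2$. But its height is at least $z_0-\varrho/2$, so it turns through at most $\varrho^{-1}(1+kz_0^{k-1})$. The two angles differ by at least $k/z_0-o(1)$, a contradiction. The error is thus at least $\varrho/2=c\,\varepsilon^{k/(2k-1)}$. Choose $k$ with $k/(2k-1)<\alpha$. $\square$

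## 4. Time optimal trajectories

To prove Theorem 3.2 we replace $\hat x$ by a time optimal trajectory in $K+\varepsilon B$, and show that its velocity has bounded variation, uniformly in $\varepsilon$.

For a Lipschitz path $y$ and an interval $I$, let $\ell_I$ be the affine function that agrees with $y$ at the ends of $I$, and let $v_I$ be its slope. Write $\operatorname{Var}_I f=\min_c|I|^{-1}\int_I|f-c|^2$.

**Theorem 4.1.** Let $\Phi:\mathbb R^d\to\mathbb R$ be convex and $\Lambda$-Lipschitz. Let $y$ be a Lipschitz path in $\mathbb R^d$, defined on a compact interval, such that for every subinterval $I$
$$\operatorname{Var}_I y'\le\operatorname{Var}_I(\Phi\circ\ell_I)'.\tag{4.1}$$
Then $TV(y')\le C(d,\Lambda)\|y'\|_\infty$.

Two lemmas are needed.

**Lemma 4.2.** Let $h_0\ge\dots\ge h_k$ be convex $\Lambda$-Lipschitz functions on a closed ball $U\subset\mathbb R^d$. Let $v_0,\dots,v_{k-1}\in U$ and $\delta_j=h_j(v_j)-h_{j+1}(v_j)$. If $|v_{j+1}-v_j|\le\delta_j$ for $j\le k-2$, then
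$$\sum_j\delta_j\le C(d,\Lambda)\,E,\qquad E:=\max_U(h_0-h_k).$$

*Proof.* We use induction on $d$. For $d=0$ the sum telescopes.

Extend $h_j$ by $\min_{u\in U}(h_j(u)+\Lambda|\cdot-u|)$. The order is preserved, and $h_0-h_k\le E$ on $\mathbb R^d$. The conjugates $h_j^*$ are finite on $\Lambda B$ and increase with $j$, and $h_k^*-h_0^*\le E$.

Fix a small $\eta=\eta(d,\Lambda)$. We split the indices into blocks. For a block starting at $i$, put
$$S(v,u)=\{p\in\Lambda B:\ h_i^*(p)-\langle p,v\rangle+h_i(v)\le u\}.$$
Let $u\ge0$ be the least number with $\operatorname{vol}S(v_i,u)\ge\eta^d$, and let $\varrho=u/(32\Lambda)$. The block ends at the first $j>i$ for which $\Sigma:=\delta_i+\dots+\delta_{j-1}\ge\varrho$. If there is none, it ends at $j=k$ and is called incomplete. The points $v_i,\dots,v_{j-1}$ lie in $v_i+\varrho B$. Let $e$ be the maximum of $h_i-h_j$ on $v_i+4\varrho B$.

*Step 1: $\Sigma\le Ce$.* Since $\delta_{j-1}\le e$, we have $\Sigma\le\varrho+e$. So we may assume $e<\varrho$.

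Let $p$ be a subgradient of some $h_l$, $i\le l\le j$, at a point $v\in v_i+4\varrho B$. Then $h_i^*(p)\le h_l^*(p)\le\langle p,v\rangle-h_i(v)+e$. Since $8\Lambda\varrho+e\le u/2$, it follows that $p\in S(v_i,u/2)$. This convex set has volume less than $\eta^d$. In suitable orthonormal coordinates it therefore lies in a slab $|p_d-\alpha|\le C_d\eta$.

Write $v_l=(w_l,z_l)\in\mathbb R^{d-1}\times\mathbb R$ for $l<j$, and set $z_j=z_{j-1}$. On $w_i+\varrho B$ define
$$\tilde h_l(w)=h_l(w,z_l)-\alpha z_l-C_d\eta(\delta_i+\dots+\delta_{l-1}).$$
The slab condition gives
$$\tilde h_l(w)-\tilde h_{l+1}(w)\ge(h_l-h_{l+1})(w,z_l),\qquad \tilde h_i-\tilde h_j\le e+2C_d\eta\Sigma .$$
By induction, $\Sigma\le C(d-1,\Lambda)(e+2C_d\eta\Sigma)$. For small $\eta$ this proves the claim.

*Step 2.* For a complete block, Step 1 gives $e\ge cu$. Let $v$ be a point where $e$ is attained. The set $S(v,0)$ is nonempty, and $S(v,2u)\supset S(v_i,u)$. By convexity, $\operatorname{vol}S(v,e/2)\ge c$. On $S(v,e/2)$ we have
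$$h_j^*(p)\ge\langle p,v\rangle-h_i(v)+e\ge h_i^*(p)+e/2 .$$
Hence $\Sigma\le C\int_{\Lambda B}(h_j^*-h_i^*)$. The complete blocks thus contribute at most $CE$ in total. So does the incomplete one, by Step 1. $\square$

**Lemma 4.3.** Under the assumptions of Theorem 4.1, there is a convex $C(d,\Lambda)$-Lipschitz function $\hat\Phi$ such that, for $s<r<t$, $p_s\in\partial\hat\Phi(y(s))$ and $p_t\in\partial\hat\Phi(y(t))$,
$$|v_{[s,r]}-v_{[r,t]}|\le C(d,\Lambda)\langle p_t-p_s,v_{[s,t]}\rangle.\tag{4.2}$$

*Proof.* Let $\eta\le1/8$ be chosen below, and let $\mathcal N$ be a finite $\eta$-net of $\Lambda B$. For $q\in\mathcal N$, let $\Phi_q$ be the supremum of the affine minorants of $\Phi$ with slope in $q+\eta B$. Discard $q$ if there are none. Then $\Phi=\max_q\Phi_q$, and $\Phi_q-\langle q,\cdot\rangle$ is $\eta$-Lipschitz. Put $\hat\Phi=\Phi+\sum_q\Phi_q$.

Dilating time, space and the values of the functions by the same factor, we may take $[s,t]=[0,1]$. Let $\ell=\ell_{[0,1]}$, and let $\kappa$ be the oscillation of $(\hat\Phi\circ\ell)'$ on $(0,1)$. Set $v(\tau)=(y(\tau)-\ell(\tau))/\tau$. We shall prove that $|v(\tau)|\le C\kappa$ on $(0,1]$. Together with the time-reversed statement, this gives (4.2).

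Put $\beta(\tau)^2=\operatorname{Var}_{[0,\tau]}y'$. By (4.1), $\beta(1)\le\kappa$. So we may assume $\kappa>0$, and $|v(\tau)|\le8\kappa$ for $\tau\ge1/8$.

*Step 1.* Let $b=(\Phi\circ\ell)'(0+)$ and
$$g_s(v)=\frac{\Phi(\ell(s)+sv)-\Phi(\ell(0))}{s}-b,\qquad 0<s\le1 .$$
These functions are convex and $\Lambda$-Lipschitz in $v$, nondecreasing in $s$, and satisfy $|g_s(v)|\le\Lambda|v|+\kappa$.

Fix $\tau\le1/2$ and evaluate them at $v(\tau)$. The number $(\Phi\circ\ell_{[0,\tau]})'(s)-b$ lies between $g_s$ and $2g_{2s}-g_s$. It therefore differs from $g_\tau$ by at most $2(g_{2\tau}-g_s)$. Splitting $[0,\tau]$ dyadically in (4.1), we get
$$\beta(\tau)\le2\sum_{i\ge1}2^{-i/2}(g_{2\tau}-g_{2^{-i}\tau})\le7\sum_{j\ge0}2^{-j/2}(g_{2^{1-j}\tau}-g_{2^{-j}\tau}).$$
Define $h_\tau=10\sum_{j\ge0}2^{-j/2}g_{2^{1-j}\tau}$. Then
$$|v(\tau/2)-v(\tau)|\le\sqrt2\,\beta(\tau)\le(h_\tau-h_{\tau/2})(v(\tau)).\tag{4.3}$$
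We also have $\beta(\tau)\le C(|v(\tau)|+\kappa)$. Hence, for $\tau'\le\tau\le1/2$ and some $C_1\ge1$,
$$\tau'|v(\tau')|^2\le\int_0^\tau|y'-\ell'|^2\le C_1\tau(|v(\tau)|+\kappa)^2.\tag{4.4}$$

*Step 2.* Fix $\tau_0\in[1/8,1/4]$. Put $A=8\sqrt{C_1}$ and $R_i=A^i\kappa/\eta$. Let $t_i$ be the first term of the sequence $2^{-k}\tau_0$ at which $|v|>R_i$, if there is one. It suffices to bound the number of such $i$.

By (4.4), $|v(t_i)|\le R_{i+1}/2$. Using (4.4) again,
$$R_{j}t_{j}\le CA^{i-j}R_it_i\qquad\text{for }j\ge i.\tag{4.5}$$

Suppose that $t_{i+1}$ exists, and write $R=R_{i+1}$. Between $t_i$ and $t_{i+1}$ the point $v(\cdot)$ moves by at least $R/2$, and at the dyadic times before $t_{i+1}$ it lies in $RB$. By (4.3) and Lemma 4.2, there is $v\in RB$ with $(h_{t_i}-h_{t_{i+1}})(v)\ge cR$. Since $|g_s(v)|\le(\Lambda+1)R$, the tail of the series defining $h$ can be dropped. We find $J$ and $c_1>0$, depending only on $d$ and $\Lambda$, such that
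$$g_s(v)-g_{s'}(v)\ge c_1R,\qquad s=2t_i\le\tfrac12,\quad s'=2^{-J}t_{i+1}.\tag{4.6}$$
We now fix $\eta=\min(1,c_1)/8$.

*Step 3.* Define $g^q_s$ like $g_s$, with $\Phi_q(\ell(s)+sv)$ in place of $\Phi(\ell(s)+sv)$. Put
$$a_q=\Phi(\ell(0))-\Phi_q(\ell(0))\ge0,\qquad b_q=(\Phi_q\circ\ell)'(0+)-b .$$
The slope of $\Phi_q\circ\ell$ oscillates by at most $\kappa\le\eta R$. Therefore, for all $\tau\in(0,1]$,
$$\big|g^q_\tau(v)-(b_q-a_q/\tau+\langle q,v\rangle)\big|\le2\eta R.\tag{4.7}$$

Choose $q$ with $g^q_s(v)=g_s(v)$. By (4.6) and (4.7), $c_1R\le a_q/s'+4\eta R$, so $a_q\ge c_1Rs'/2$. On the other hand, $b_q-a_q\le g_1(0)\le\kappa$ and $g_s^q(v)\ge-(\Lambda+1)R$. So (4.7) gives $a_q(1/s-1)\le CR$. Consequently
$$cR_{i+1}t_{i+1}\le a_q\le CR_it_i .$$
By (4.5), each $q$ serves for a bounded number of indices $i$. Since $\mathcal N$ is finite, the proof is complete. $\square$

*Proof of Theorem 4.1.* Let $W=\|y'\|_\infty$, let $C_2$ be the constant in (4.2), and put $\eta=1/(4C_2)$. Boundedly many closed sets
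$$T_q=\{t:\partial\hat\Phi(y(t))\cap(q+\eta B)\ne\emptyset\}$$
cover the time interval.

Take $t_0<\dots<t_k$ in $T_q$ and corresponding subgradients $p_j\in q+\eta B$. Put $w_j=v_{[t_{j-1},t_j]}$ and $\Sigma=\sum_j|w_{j+1}-w_j|$. The vector $\bar w_j=v_{[t_{j-1},t_{j+1}]}$ lies on the segment $[w_j,w_{j+1}]$, so the sequence $(\bar w_j)$ has variation at most $\Sigma$. By (4.2) and summation by parts,
$$\Sigma\le C_2\sum_j\langle(p_{j+1}-q)-(p_{j-1}-q),\bar w_j\rangle\le2C_2\eta(\Sigma+2W).$$
Thus $\Sigma\le2W$.

Let $y_q$ be the continuous path that equals $y$ on $T_q$, is affine on the gaps of $T_q$, and is constant beyond its extreme points. It is a uniform limit of such polygons, so $TV(y_q')\le4W$. Each coordinate of $y_q$ therefore has a $4W$-Lipschitz control. By Lemma 2.2, each coordinate of $y$ has a $CW$-Lipschitz control, which proves the theorem. $\square$

We next construct the comparison paths that will give (4.1). Write $s^*=\min(s,1-s)$.

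**Lemma 4.4.** Let $Z=Z_1\cup\dots\cup Z_N\subset\Lambda B\subset\mathbb R^d$, where the $Z_i$ are compact and admit $\Lambda$-Lipschitz retractions $\pi_i:\mathbb R^d\to Z_i$ from a fixed definable family. Assume that any $a,b\in Z$ are joined by a chain of at most $N$ steps, with consecutive points in a common $Z_i$, and of total length at most $\Lambda|a-b|$.

Then there is a convex $C$-Lipschitz function $\Phi$ with the following property. For $a,b\in Z$, let $\ell$ be the segment from $a$ to $b$ and $\delta$ the gap of $\Phi$ along it. There is a path $\sigma:[0,1]\to Z$ from $a$ to $b$ with
$$|\sigma-\ell|\le C\delta,\qquad|\sigma'|\le C|b-a|,\qquad\int_0^1|\sigma'-\ell'|^2\le C\int_0^1|\delta'|^2 .\tag{4.8}$$
The constant depends only on $N$, $\Lambda$ and the family.

*Proof.* By Proposition 2.4, choose $\Phi$ controlling on $4\Lambda B$ the maps $\pi_i$, the functions $|\pi_i-\pi_j|$, and the distances to $Z$, to the $Z_i$, and to the nonempty sets $Z_i\cap Z_j$. Let $v=b-a$, and let $f$ be one of these maps. We note two facts.

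First, if $|z-\ell(s)|\le2\Lambda$, the directional derivative of $f$ satisfies
$$|f'(z;v)-(f(b)-f(a))|\le C\big(\delta(s)+|z-\ell(s)|\big)/s^* .\tag{4.9}$$
Indeed, for each of the convex functions $\Phi\pm\langle e,f\rangle$, the derivative at $z$ in the direction $v$ lies between the difference quotients over $[z-sv,z]$ and $[z,z+(1-s)v]$.

Second, if $f\ge0$ is real valued, then
$$(1-s)f(a)+sf(b)\le f(\ell(s))+\delta(s).\tag{4.10}$$

Divide $(0,1)$ at the nodes $2^{-k}$ and $1-2^{-k}$, $k\ge1$. At each node let $\sigma$ be a nearest point of $Z$ to $\ell$. Since $d_Z(a)=d_Z(b)=0$, it is within $\delta$ of $\ell$.

Consider consecutive nodes $s_0<s_1$. On $[s_0,s_1]$ the quantities $s$, $1-s$ and $\delta(s)$ vary by a factor of at most $2$. Put $\delta_0=\delta(s_0)$. By (4.10), if one of the controlled distances is $O(\delta_0)$ at one point of $\ell([s_0,s_1])$, then it is $O(\delta_0)$ on all of it.

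Let $\sigma(s_1)\in Z_j$. Then $Z_j$ has a point within $C\delta_0$ of $\sigma(s_0)$. Join $\sigma(s_0)$ to that point by a chain through $Z_{i_1},\dots,Z_{i_k}$, and set $i_{k+1}=j$. Each $Z_{i_l}\cap Z_{i_{l+1}}$ is within $C\delta_0$ of $\ell(s_0)$, hence of every point of $\ell([s_0,s_1])$.

Divide $[s_0,s_1]$ into $k+1$ equal parts. At the $l$-th interior division point, let $\sigma$ be a nearest point of $Z_{i_l}\cap Z_{i_{l+1}}$ to $\ell$. On the $l$-th part put $\sigma=\pi_{i_l}\circ z$, where $z$ is the affine interpolant of the two prescribed values.

We have $|z-\ell|\le C\delta_0$ and $|z'-v|\le C\delta_0/s^*$. Moreover (4.10), applied to $d_{Z_{i_l}}$, shows that $\pi_{i_l}$ moves $a$ and $b$ by at most $C\delta_0/s^*$. With (4.9) we obtain $|\sigma-\ell|\le C\delta$ and $|\sigma'-v|\le C\delta/s^*$. Since $\delta\le C|v|s^*$, (4.8) follows from Hardy's inequality. $\square$

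A compact quasiconvex definable set satisfies the assumptions of Lemma 4.4, by (a) of Sect. 2 and Lemma 2.1. Its neighborhoods need not be quasiconvex, and we deal with them by adding coordinates.

**Lemma 4.5.** Let $K$ be compact, connected and definable, and let $X=K+\varepsilon B$ with $\varepsilon\le1$. There is a map $\iota(x)=(x,\rho(x))\in\mathbb R^{n+N}$ such that $Z=\iota(X)$ satisfies the assumptions of Lemma 4.4, uniformly in $\varepsilon$. For every Lipschitz path $x:I\to X$, the path $\tilde x=\iota\circ x$ is Lipschitz, $|\tilde x'|\le C|x'|$, and
$$\operatorname{Var}_I\tilde x'\le C\big(\operatorname{Var}_Ix'+\operatorname{Var}_I(\Phi\circ\ell)'\big),\tag{4.11}$$
where $\ell$ is the affine interpolant of $\tilde x$ and $\Phi$ is the function constructed in Lemma 4.4.

*Proof.* Write $X=\bigcup_{i\le N}X_i$, with uniformly Lipschitz definable retractions $r_i$ onto the $X_i$. Let $\rho_i(x)$ be the least length of a chain from $x$ to $X_i$ whose consecutive points lie in a common piece. Chains exist because $X$ is connected, and $N$ steps suffice. Thus $\rho_i$ is definable, uniformly in $\varepsilon$. It is $1$-Lipschitz on each piece, which gives the bound on $\tilde x'$.

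If $b\in X_i$, there is a chain from $a$ to $b$ of length at most
$$|a-b|+2\rho_i(a)\le3|\iota(a)-\iota(b)| .$$
So Lemma 4.4 applies, with $Z_i=\iota(X_i)$ and $\pi_i(x,w)=\iota(r_i(x))$.

To prove (4.11), take $I=[0,1]$. Let $a,b$ be the ends of $\tilde x$, and let $e$ be $x$ minus its affine interpolant. Put
$$z=\ell+(e,0),\qquad\theta=(\delta+|e|)/s^*,\qquad m_i=\pi_i(b)-\pi_i(a).$$
When $x(s)\in X_i$ we have $\tilde x(s)=\pi_i(z(s))$. By (4.9), $|\tilde x'-m_i|\le C(|e'|+\theta)$ for almost all such $s$. When $x(s)\in X_i\cap X_j$, (4.10) applied to $|\pi_i-\pi_j|$ gives $|m_i-m_j|\le C\theta(s)$.

Fix $i_0$ with $x(1/2)\in X_{i_0}$. By Lemma 2.1, if $x(s)\in X_i$, then $|m_i-m_{i_0}|$ is at most $C$ times the supremum of $\theta$ between $s$ and $1/2$. This supremum is bounded by the uncentered maximal function of $|\delta'|+|e'|$ at $s$. The Hardy–Littlewood theorem gives $\int|\tilde x'-m_{i_0}|^2\le C\int(|\delta'|^2+|e'|^2)$, which implies (4.11). $\square$

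*Proof of Theorem 3.2.* To see that (b) implies (a), apply (b) to the segment from $a$ to $b$, run through at speed $\Lambda^{-1}$. Its violation is at most $|a-b|$.

Now assume (a). By quasiconvexity and (C), we may suppose $0<\varepsilon\le1$. By compactness of the set of trajectories, there is a trajectory $x$ in $X=K+\varepsilon B$ that leaves $a$ at time $t_0$ and reaches $b$ at the earliest possible time $t_*\le t_1$. If $t_*-t_0\le\varepsilon$, quasiconvexity already gives (b), so assume $t_*-t_0>\varepsilon$.

By Gronwall's lemma, a clock that is strictly early at some point of the path of $x$ remains strictly early. Hence $\gamma(t,x,x')=1$ a.e., and every subarc of $x$ is time optimal in $X$.

*Step 1: $TV(x')\le C$.* Let $I\subset[t_0,t_*]$ have length $h$, and use the notation of Lemma 4.5. Join the ends of $\tilde x|_I$ as in Lemma 4.4, parametrize the path by $I$, and let $\sigma$ be its projection to $X$. Put
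$$\beta_x^2=\operatorname{Var}_Ix',\qquad\beta_\sigma^2=\operatorname{Var}_I\sigma',\qquad\beta=\beta_x+\beta_\sigma .$$
Then $|\sigma'|\le C$, $|\sigma-x|\le h\beta$ and $\beta_\sigma^2\le C\operatorname{Var}_I(\Phi\circ\ell)'$.

Write the clock of $\sigma$ as $t+\Delta(t)$, with $\Delta=0$ at the left end of $I$. By optimality, $\Delta\ge0$ at the right end. Since $|\Delta'|\le C(|\Delta|+|\sigma-x|+|\sigma'-x'|)$, we have $|\Delta|\le Ch\beta$.

Let $\bar v$ be the common mean of $x'$ and $\sigma'$ on $I$. From $\gamma-1\le(L-1)/2$ and (R),
$$2\Delta'\le\langle L_v(t,x,\bar v),\sigma'-x'\rangle+C|\sigma'-\bar v|^2-c|x'-\bar v|^2+Ch\beta .$$
The function $L_v(t,x(t),\bar v)$ oscillates by at most $Ch$ on $I$, and $\sigma'-x'$ has mean zero. Integrating, we get $0\le C\beta_\sigma^2-c\beta_x^2+Ch\beta$, and so $\beta_x^2\le C(\beta_\sigma^2+h^2)$. By (4.11),
$$\operatorname{Var}_I\tilde x'\le C\big(\operatorname{Var}_I(\Phi\circ\ell)'+h^2\big).$$

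Let $\chi$ be a convex Lipschitz function equal to $(t-t_0)^2$ on $[t_0,t_0+T]$. Nondecreasing functions have nonnegative covariance. Therefore the path $(t,\tilde x(t))$ satisfies (4.1) for a fixed multiple of $\chi(t)+\Phi(z)$. Theorem 4.1 gives the claim.

*Step 2: a nearby path in $K$.* From now on, $\Phi$ is the function given by Lemma 4.4 for $K$ itself. For any path $y$ whose velocity has bounded variation, $(\Phi\circ y)''\ge-C|y''|$ in the sense of measures. Hence
$$TV((\Phi\circ y)')\le C\big(\|y'\|_\infty+TV(y')\big).\tag{4.12}$$
So the measure $\mu=|x''|+|(\Phi\circ x)''|$ has mass at most $C$.

Starting from $s_0=t_0$, let $s_{j+1}$ be the largest $s\le t_*$ with $(s-s_j)\mu((s_j,s))\le\varepsilon$. Except for the last interval,
$$\varepsilon/(s_{j+1}-s_j)\le\mu((s_j,s_{j+1}]).$$
If the last interval is shorter than $\varepsilon$, merge it with the previous one. We obtain a finite partition with $\sum_j\varepsilon/(s_{j+1}-s_j)\le C$. On each of its intervals, $x$ and $\Phi\circ x$ are within $C\varepsilon$ of their affine interpolants.

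Let $\Pi$ be the polygon whose value at $s_j$ is a nearest point of $K$ to $x(s_j)$. It has the same ends as $x$, and
$$|\Pi-x|\le C\varepsilon,\qquad\|\Pi'\|_\infty+TV(\Pi')\le C .$$
Integration by parts gives $\int|\Pi'-x'|^2\le C\varepsilon$.

On the $j$-th edge, parametrized by $[s_j,s_{j+1}]$, the gap $\delta_j$ of $\Phi$ is at most $C\varepsilon$. By (4.12),
$$\sum_j\int|\delta_j'|^2=\sum_j\int\delta_j|\delta_j''|\le C\varepsilon\,TV((\Phi\circ\Pi)')\le C\varepsilon .$$
Replacing each edge by the path of Lemma 4.4, we get a path $y$ in $K$ from $a$ to $b$ with
$$|y-x|\le C\varepsilon,\qquad|y'|\le C,\qquad\int|y'-x'|^2\le C\varepsilon .$$

*Step 3: the delay.* Write the clock of $y$ as $t+\Delta(t)$, and put $p=\frac12L_v(t,x,x')$. By Step 1 and (R), $\|p\|_\infty+TV(p)\le C$. Convexity of $\gamma$ and the inequality $\gamma-1\le(L-1)/2$ give
$$0\le\gamma(t,x,y')-1-\langle p,y'-x'\rangle\le C|y'-x'|^2 .$$
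Hence $|\Delta'-\langle p,y'-x'\rangle|\le C(|y'-x'|^2+|\Delta|+\varepsilon)$. Integration by parts shows that $|\int_{t_0}^t\langle p,y'-x'\rangle|\le C\varepsilon$. By Gronwall's lemma $|\Delta|\le C\varepsilon$, which proves (b).

*Step 4: proof of (3.1).* We may assume that $k\varepsilon$ is small. Let $b_j$ be a nearest point of $K$ to $\hat x(t_j)$. Suppose that a feasible trajectory is at $b_j$ at time $t_j+\Delta_j$, where $\Delta_j\ge0$ and $\Delta_0=0$.

Consider the path that goes straight from $b_j$ to $\hat x(t_j)$, follows $\hat x$ up to $t_{j+1}$, and goes straight to $b_{j+1}$. It lies in $K+\varepsilon B$. Run it with its clock started at $t_j+\Delta_j$, apply (b), and wait at $b_{j+1}$ if necessary. By Gronwall's lemma we may take
$$\Delta_{j+1}=e^{C(t_{j+1}-t_j)}\Delta_j+C\varepsilon .$$
Thus $\Delta_j\le Ck\varepsilon$, and (3.1) follows because speeds are bounded by $\Lambda$. For the last two assertions, take $k=1$, and then about $\varepsilon^{-1/2}$ equally spaced times. $\square$

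## 5. The adjoint state and the value function

Assume (A), (C), (R), let $K$ be compact, quasiconvex and definable, and let $g:\mathbb R^n\to\mathbb R$ be Lipschitz. For $x_0\in K$, let $V(t_0,x_0)$ be the minimum of $g(x(1))$ over the feasible trajectories with $x(t_0)=x_0$. Let $V_\varepsilon$ be the corresponding value for the constraint $K+\varepsilon B$, and put $H(t,x,p)=\max_{v\in F(t,x)}\langle p,v\rangle$.

The subgradients used in [9] are limits of gradients taken inside the constraint, and here there may be no interior points. We take the limits inside small neighborhoods of $K$ instead. Let $M$ be at least the Lipschitz constant of $g$ times the constant in (3.1). On $\hat K=\{(x,z):z\ge d_K(x)\}$ define
$$W(t_0,x_0,z)=\min\Big\{g(x(1))+M\max\big(z,\max_td_K(x(t))\big)\Big\},$$
the minimum being over all trajectories with $x(t_0)=x_0$.

Let $\partial^{int}W$ be the closed convex hull of the upper limit of the subdifferentials of $W$ along points with $z>d_K(x)$. Define $\partial^{int}_{(x,z)}W$ in the same way from the partial subdifferentials in $(x,z)$. For $x\in K$, let $\partial^\sharp V(t,x)$ and $\partial_x^\sharp V(t,x)$ be obtained from these two sets at $(t,x,0)$ by deleting the $z$-component.

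**Theorem 5.1.** Under these assumptions, $V=W(\cdot,\cdot,0)$ is Lipschitz on $[0,1]\times K$, and $0\le V-V_\varepsilon\le M\varepsilon$ there.

Let $\bar x$ be optimal for $V(0,x_0)$. Then there are an absolutely continuous $p$, a finite positive Borel measure $\mu$ and a Borel function $\nu$, with $\nu(t)\in N_K(\bar x(t))\cap B$ $\mu$-a.e., such that $q(t)=p(t)+\int_{[0,t]}\nu\,d\mu$ satisfies

$$(-p',\bar x')\in\partial_{x,p}H(t,\bar x,q),\qquad\langle q,\bar x'\rangle=H(t,\bar x,q)\quad\text{a.e.},$$
$$-q(1)\in\partial^*g(\bar x(1)),$$
$$(H(t,\bar x,q),-q)\in\partial^\sharp V(t,\bar x)\quad\text{a.e.},$$
$$-q(t),\,-q(t-)\in\partial_x^\sharp V(t,\bar x(t))\quad\text{for all }t\in(0,1).$$

Here $\partial_{x,p}$ is the Clarke generalized gradient and $\partial^*$ is the limiting subdifferential.

*Proof.* By (3.1) with $k=1$, every trajectory starting at $x_0\in K$ at time $t_0$ satisfies
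$$V(t_0,x_0)\le g(x(1))+M\max_td_K(x(t)).$$
This gives $V=W(\cdot,\cdot,0)$ and the bound on $V-V_\varepsilon$.

Consider the Mayer problem with state constraint $\hat K$, dynamics $\hat F=F\times[0,\Lambda+1]$ and cost $g(x(1))+Mz(1)$. Its value function is $W$, and by the above $(\bar x,0)$ is optimal.

Nonzero Clarke normals to $\hat K$ are positive multiples of $(\xi,-1)$ with $\xi\in\partial d_K(x)\subset B$. Suppose that $v=(f,\zeta)\in\hat F$ has nonnegative product with one of them. Then $\zeta\le\Lambda$, so $w=(f,\Lambda+1)$ satisfies $\langle n,w-v\rangle<0$ for all nonzero normals $n$. This is the inward pointing condition (3.1) of [9].

For bounded Lipschitz dynamics satisfying that condition and a Lipschitz cost, Theorems 5.1 and 5.3 of [9] assert that the value function is locally Lipschitz, and that each optimal trajectory has multipliers satisfying the displayed relations, with the interior subgradients in place of $\partial^\sharp$ and $\partial_x^\sharp$. Apply them to the enlarged problem.

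Its Hamiltonian is $H(t,x,q)+(\Lambda+1)\max(q_z,0)$. Since $z'=0$, the maximum condition forces $q_z\le0$ a.e., so the second term vanishes along the trajectory. Finally, $\partial d_K(x)\subset N_K(x)$ for $x\in K$. Deleting the $z$-components gives all the stated relations. $\square$

## References

[1] Barles, G., Chasseigne, E.: *On Modern Approaches of Hamilton–Jacobi Equations and Control Problems with Discontinuities*. Birkhäuser, Cham (2024)

[2] Bettiol, P., Bressan, A., Vinter, R.B.: On trajectories satisfying a state constraint: $W^{1,1}$ estimates and counterexamples. *SIAM J. Control Optim.* **48**, 4664–4679 (2010)

[3] Bettiol, P., Frankowska, H., Vinter, R.B.: $L^\infty$ estimates on trajectories confined to a closed subset. *J. Differ. Equ.* **252**, 1912–1933 (2012)

[4] Bettiol, P., Vinter, R.B.: $L^\infty$ estimates on trajectories confined to a closed subset, for control systems with bounded time variation. *Math. Program.* **168**, 201–228 (2018)

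[5] Birbrair, L., Mostowski, T.: Normal embeddings of semialgebraic sets. *Michigan Math. J.* **47**, 125–132 (2000)

[6] Colombo, G., Khalil, N.T., Rampazzo, F.: Rotational controls and uniqueness of constrained viscosity solutions of Hamilton–Jacobi PDE. arXiv:2110.08530

[7] Deimling, K.: *Multivalued Differential Equations*. de Gruyter, Berlin (1992)

[8] van den Dries, L.: *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge (1998)

[9] Frankowska, H., Mazzola, M.: On relations of the adjoint state to the value function for optimal control problems with state constraints. *NoDEA Nonlinear Differ. Equ. Appl.* **20**, 361–383 (2013)

[10] Frankowska, H., Rampazzo, F.: Filippov's and Filippov–Ważewski's theorems on closed domains. *J. Differ. Equ.* **161**, 449–478 (2000)

[11] Hermosilla, C., Zidani, H.: Infinite horizon problems on stratifiable state-constraints sets. *J. Differ. Equ.* **258**, 1430–1460 (2015)

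[12] Kurdyka, K.: On a subanalytic stratification satisfying a Whitney property with exponent 1. In: *Real Algebraic Geometry*, Lecture Notes in Math. 1524, pp. 316–322. Springer, Berlin (1992)

[13] Kurdyka, K., Orro, P.: Distance géodésique sur un sous-analytique. *Rev. Mat. Univ. Complut. Madrid* **10**, 173–182 (1997)

[14] Kurdyka, K., Parusiński, A.: Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* **43**, 137–177 (2006)

[15] Lebedeva, N., Petrunin, A.: On the total curvature of minimizing geodesics on convex surfaces. *St. Petersburg Math. J.* **29**, 139–153 (2018)

[16] Pawłucki, W.: Lipschitz cell decomposition in o-minimal structures I. *Illinois J. Math.* **52**, 1045–1063 (2008)

[17] Robinson, S.M.: Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.* **13**, 497–513 (1976)

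[18] Rockafellar, R.T.: Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$. *Nonlinear Anal.* **3**, 145–154 (1979)

[19] Soner, H.M.: Optimal control with state-space constraint I. *SIAM J. Control Optim.* **24**, 552–561 (1986)

[20] Veselý, L., Zajíček, L.: Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* **289** (1989)
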